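\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{rmk}[lemma]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Failure of Gaussian concentration for logarithms of Green functions at complex energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For random Schr\"odinger operators on $\Z^d$, $d\geq2$, Sodin's Gaussian tail bound for the logarithm of the Green function extends to no non-real energy. For non-real energies in an explicit vertical strip (less finitely many lines if $d\geq3$), i.i.d.\ impurities of density $n^{-d}$ make the variance at distance $n$ along an axis at least $cn^2$; outside the strip their effect vanishes in probability. At every non-real energy, the variance is infinite at all large axial distances for a stationary potential arbitrarily close to an i.i.d.\ one. We do not decide whether the variance is $o(n^2)$ for a fixed i.i.d.\ law.
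\end{abstract}

\section{Introduction}

Consider the operator
\[ (H\psi)(x)=(1+V(x))\psi(x)-\frac1{2d}\sum_{y\sim x}\psi(y) \]
on $\ell^2(\Z^d)$, with a bounded real random potential $V$. For $z$ outside the spectrum, put
\[ G_z=(H-z)^{-1}~,\qquad \rho_z(x)=-\log|G_z(0,x)|~. \]
We write $\|\cdot\|$ for the $\ell_1$ norm, and assign infinite variance to a random variable which is not square-integrable.

When $0<\epsilon\leq V\leq M$, the quantity $\rho_0$ is, up to a bounded error, a metric resembling that of first-passage percolation. For i.i.d.\ potentials, Zerner \cite{Z} proved a shape theorem and a linear variance bound. Sodin \cite[Theorem~1 and Remark~1.1]{S}, adapting Talagrand \cite{T}, obtained
\begin{equation}\label{eq:gauss}
\PP\left\{|\rho_0(x)-\mathbb{E}\rho_0(x)|\geq t\right\}\leq C\exp\left\{-\frac{t^2}{C\|x\|}\right\}~,
\end{equation}
where $C$ depends on the distribution only through $\epsilon$ and $M$. He also proved a sublinear variance bound of Benjamini--Kalai--Schramm type \cite{BKS} for symmetric two-point distributions. Kubota \cite{Ku} later established concentration inequalities for unbounded non-negative potentials.

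The arguments of \cite{S} were designed with non-real $z$ in view. Section~4 of that paper discusses the prediction, based on Somoza, Ortu\~no, and Prior \cite{SOP}, that $\Var\rho_z(x)\asymp\|x\|^{2/3}$ in the plane. It raises the problem of proving at least
\begin{equation}\label{eq:qn}
\Var\log|G_z(x,y)|=o(\|x-y\|^2)~,
\end{equation}
if only when the random walk expansion of $G_z$ converges (as it does for $|\Im z|>1$).

The closest earlier work known to us is as follows. Binder, Goldstein, and Voda \cite{BGV} bounded the fluctuations of the Green function from below on a strip. Cancellations in sums over paths have been studied in physics since Nguyen, Spivak, and Shklovskii \cite{NSS}; see Baldwin, Laumann, and Spivak \cite{BLS} for the role of rare configurations. The strong anisotropy of lattice waves at complex energy appears in \cite{NH1}, and the slowing of their decay by disorder in \cite{NH2}. We know of no earlier superlinear lower bound on $\Var\rho_z$ for a bounded potential.

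\vspace{2mm}\noindent
This note gives three lower bounds which limit any extension of \cite{S} to complex energies. The first one shows that, if the estimate is to be uniform in the distribution, even (\ref{eq:qn}) is false.

\begin{thm}\label{thm:dilute}
Let $d\geq2$, $z\in\C\setminus\R$, and let $a\neq b$ be real. Let the entries of $V$ be independent, equal to $b$ with probability $p\in(0,1/2]$ and to $a$ otherwise. Set $E=d(1+a-\Re z)$.
\begin{enumerate}
\item[(a)] Suppose $|E|<d-1$; if $d\geq3$, suppose also $E\notin\Z$. There are $c,C>0$ and $\gamma_1<\gamma_2$, independent of $p$, such that for all $x=(n,x')\in\Z\times\Z^{d-1}$ with $n\geq C$ and $\|x'\|\leq cn$,
\[ \PP\{\rho_z(x)\leq\gamma_1n\}\geq c\,pn^de^{-Cpn^d}~,\qquad
\PP\{\rho_z(x)\geq\gamma_2n\}\geq e^{-Cpn^d}~. \]
In particular, for $p=n^{-d}$ and some $c'>0$,
\begin{equation}\label{eq:quad}
\Var\rho_z(x)\geq c'\|x\|^2~.
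\end{equation}
\item[(b)] Suppose $|E|\geq d-1$ and $p=O(n^{-d})$. Then $G_z(0,ne_1)/g(ne_1)\to1$ in probability as $n\to\infty$, where $g(x)$ is the value of $G_z(0,x)$ for $V\equiv a$.
\end{enumerate}
\end{thm}

In the plane the two cases cover all non-real $z$. No restriction is placed on the size of $\Im z$. For example, (\ref{eq:quad}) holds for $d=2$, $a=1$, $b=2$, $z=2+2i$, where the random walk expansion converges absolutely. For the same potentials, (\ref{eq:gauss}) gives $\Var\rho_0(x)\leq C\|x\|$.

The reason for (a) is that the least damped waves travel obliquely to the axis. Consequently $-\log|g|$ violates the triangle inequality by an amount proportional to the distance, and one impurity, by letting the wave turn a corner, multiplies $G_z(0,x)$ by $e^{cn}$.

The distribution in (\ref{eq:quad}) depends on the distance. The next two theorems concern fixed distributions and all non-real energies, including those arbitrarily close to $z=0$.

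\begin{thm}\label{thm:zero}
Let $d\geq2$, $z\in\C\setminus\R$, $0<\epsilon<M$, and let $\omega(x)$, $x\in\Z^d$, be independent and uniformly distributed in $[\epsilon,M]$. There is $n_0$ with the following properties.
\begin{enumerate}
\item[(a)] For $V=\omega$ and every $n\geq n_0$ there is $c_n>0$ such that
\[ \PP\{\rho_z(ne_1)\geq t\}\geq c_ne^{-2t}~,\qquad t\geq0~. \]
Thus $\rho_z$ does not satisfy (\ref{eq:gauss}) with any constant.
\item[(b)] For every $\delta>0$ there is a measurable map $\omega\mapsto V^\omega\in[\epsilon,M]^{\Z^d}$, commuting with translations, such that $\sup_x|V^\omega(x)-\omega(x)|\leq\delta$,
\begin{equation}\label{eq:local}
|V^\omega(0)-V^{\omega'}(0)|\leq Ce^{-\beta R}\quad\text{if $\omega=\omega'$ on $[-R,R]^d$}
\end{equation}
for some $C,\beta>0$, and for $V=V^\omega$
\[ \PP\{G_z(0,ne_1)=0\}>0\quad\text{for all $n\geq n_0$.} \]
In particular, $\Var\rho_z(ne_1)=\infty$ for these $n$.
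\end{enumerate}
\end{thm}

The potential in (b) is stationary and mixing, and at $z=0$ it obeys a linear variance bound (Remark~\ref{r:real}). There is also a single potential with independent, non-identically distributed entries which satisfies (\ref{eq:gauss}) and violates (\ref{eq:qn}) (Remark~\ref{r:indep}). Neither independence nor stationarity with weak dependence therefore suffices for (\ref{eq:qn}).

For sufficiently wide distributions, the exponential tail is present uniformly in $x$.

\begin{thm}\label{thm:tail}
Let $d\geq2$, $z\in\C\setminus\R$, $\epsilon>0$, and $M\geq M_0(d,z,\epsilon)$. Let the entries of $V$ be independent and uniformly distributed in $[\epsilon,M]$, and let $\mu_z(x)$ be a median of $\rho_z(x)$. There are $c,R>0$ such that
\[ \PP\{\rho_z(x)\geq\mu_z(x)+t\}\geq ce^{-2t}~,\qquad\|x\|>R~,\quad t\geq0~. \]
\end{thm}

Upward deviations of order $\|x\|$ thus have probability at least $e^{-C\|x\|}$. In first-passage percolation with bounded weights, their probability along an axis is at most $e^{-c\|x\|^d}$ (Kesten \cite{K}).

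\section{Proof of Theorem~\ref{thm:dilute}}\label{s:dilute}

From now on we drop the subscript from $G_z$. By complex conjugation we may assume that $\Im z<0$. The Combes--Thomas estimate \cite{CT} (see \cite[Chapter~10]{AW}) states that
\begin{equation}\label{eq:ct}
|G(x,y)|\leq Ce^{-\alpha\|x-y\|}
\end{equation}
for every bounded real potential, with $C,\alpha>0$ depending only on $d$ and $\Im z$. By the resolvent identity, the Green functions of two potentials then satisfy, for all $x$,
\begin{equation}\label{eq:lip}
|G^V(0,x)-G^{V'}(0,x)|\leq C\sum_ye^{-\alpha\|y\|}\,|V(y)-V'(y)|~.
\end{equation}

We begin with the constant potential $a$. Set $D=d-1$, and write $d(1+a-z)=E+i\eta$, $\eta>0$. Define an analytic function $\gamma$ in $\{\Im\lambda<\eta\}$ by
\[ \cosh\gamma(\lambda)=E+i\eta-\lambda~,\qquad\Re\gamma>0~,\quad0<\Im\gamma<\pi~. \]
Since $2\cosh\Re\gamma=|\cosh\gamma-1|+|\cosh\gamma+1|$,
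\begin{equation}\label{eq:mono}
\text{for real $\lambda$, $\Re\gamma(\lambda)$ is a strictly increasing function of $|\lambda-E|$.}
\end{equation}
The Fourier transform in the last $D$ coordinates gives, for $m\in\Z$ and $y\in\Z^D$,
\begin{equation}\label{eq:fourier}
g(m,y)=d\int_{\mathbb{T}^D}\frac{e^{-|m|\phi(k)+ik\cdot y}}{\sinh\phi(k)}\,\frac{dk}{(2\pi)^D}~,\qquad
\phi(k)=\gamma\Big(\sum_{j=1}^D\cos k_j\Big)~.
\end{equation}
The function $g$ is even in each coordinate. Let $\gamma_0=\min_{\mathbb{T}^D}\Re\phi$, and let
\[ Z(\xi)=\left\{k\in\mathbb{T}^D\,\mid\,\Re\phi(k)=\gamma_0~,\ \nabla\Im\phi(k)=\xi\right\} \]
be the set of least damped modes travelling in the direction $(1,\xi)$. We use the saddle point method in the following form.

\begin{lemma}\label{l:saddle}
Let $\xi_0\in\R^D$.
\begin{enumerate}
\item[(i)] If $Z(\xi_0)=\varnothing$, there is $\nu>0$ such that $|g(m,y)|\leq Ce^{-(\gamma_0+\nu)m}$ for $m\geq1$ and $y/m$ in a neighbourhood of $\xi_0$.
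\item[(ii)] If $Z(\xi_0)=\{k_0\}$ and $\det\phi''(k_0)\neq0$, then
\[ g(m,y)=m^{-D/2}e^{-m\Psi(y/m)}\big(A(y/m)+o(1)\big)~,\qquad m\to\infty~, \]
uniformly for $y/m$ in a neighbourhood of $\xi_0$. Here $A$ is continuous and non-zero, $\Psi$ is smooth, $\Re\Psi(\xi_0)=\gamma_0$, and $\nabla\Psi(\xi_0)=-ik_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y=m\xi$, the numerator in (\ref{eq:fourier}) is $e^{-m\Phi_\xi}$, where $\Phi_\xi(k)=\phi(k)-i\xi\cdot k$. The integrand is periodic and holomorphic near $\R^D$, so we may deform the torus slightly. Let $X=-\nabla\Im\Phi_{\xi_0}$, a periodic vector field. By Taylor's formula, for a fixed small $s>0$,
\begin{equation}\label{eq:deform}
\begin{split}
\Re\Phi_{\xi_0}(k+isX(k))&=\Re\phi(k)+(s+O(s^2))|X(k)|^2\\
&\geq\Re\phi(k)+\frac s2|X(k)|^2~.
\end{split}
\end{equation}
The right-hand side exceeds $\gamma_0$ outside $Z(\xi_0)$. Compactness and continuity in $\xi$ now give (i).

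For (ii), write $\phi''(k_0)=P+iQ$ with $P,Q$ real. Then $P\geq0$ and $\ker P\cap\ker Q=\{0\}$. Hence the Hessian $P+sQ^2$ of the right-hand side of (\ref{eq:deform}) at $k_0$ is positive definite, and this side is at least $\gamma_0+c|k-k_0|^2$ on $k_0+[-\pi,\pi]^D$.

By the implicit function theorem, for $\xi$ near $\xi_0$ the function $\Phi_\xi$ has a complex critical point $k(\xi)$, smooth in $\xi$, with $k(\xi_0)=k_0$. Set $\Psi(\xi)=\Phi_\xi(k(\xi))$, so that $\nabla\Psi(\xi)=-ik(\xi)$. We integrate over the contour $k\mapsto k+isX(k)+k(\xi)-k_0$. The function
\[ F_\xi(k)=\Phi_\xi\big(k+isX(k)+k(\xi)-k_0\big)-\Psi(\xi) \]
vanishes at $k_0$ together with its gradient, and $F_\xi\to F_{\xi_0}$ in $C^2$ as $\xi\to\xi_0$. Therefore $\Re F_\xi(k)\geq\frac c2|k-k_0|^2$ for $\xi$ near $\xi_0$. The substitution $k=k_0+h/\sqrt m$ and dominated convergence yield the asymptotics, with
\[ A(\xi)=\frac{d\,\det(1-isQ)}{(2\pi)^D\sinh\phi(k(\xi))}\int_{\R^D}e^{-\frac12h\cdot F_\xi''(k_0)h}\,dh\neq0~. \qedhere\]
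\end{proof}

The next lemma locates the directions in which the triangle inequality fails.

\begin{lemma}\label{l:modes}
Let $E$ be as in Theorem~\ref{thm:dilute}(a). Set
\[ \theta=\arccos\frac ED~,\qquad\tau=\frac1{\sqrt{1+\eta^2}}~,\qquad\xi_*=-\tau\sin\theta\,(1,\dots,1)~. \]
Then Lemma~\ref{l:saddle}(i) applies at $\xi_0=0$, and Lemma~\ref{l:saddle}(ii) applies at $\xi_0=\xi_*$ with $k_0=(\theta,\dots,\theta)$.
\end{lemma}

\begin{proof}
By (\ref{eq:mono}), $\Re\phi(k)=\gamma_0$ exactly when $\sum\cos k_j=E$. At $\lambda=E$ we have $\cosh\gamma=i\eta$ and $\sinh\gamma=i/\tau$, whence
\[ \gamma'(E)=-\frac1{\sinh\gamma}=i\tau~,\qquad\gamma''(E)=-\frac{\cosh\gamma}{\sinh^3\gamma}=\eta\tau^3~. \]
Thus $Z(\xi)$ is given by the equations $\sum\cos k_j=E$ and $\tau\sin k_j=-\xi_j$. For $\xi=0$ they require $E$ to be a sum of $D$ numbers $\pm1$, which is excluded. For $\xi=\xi_*$ they require $\cos k_j=\pm\cos\theta$ and $\sum\cos k_j=D\cos\theta$, so $k=k_0$.

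The eigenvalues of $\phi''(k_0)$ are $D\eta\tau^3\sin^2\theta-i\tau\cos\theta$ and, with multiplicity $D-1$, $-i\tau\cos\theta$. They are non-zero, since $E\neq0$ when $D\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dilute}(a)]
By the two lemmata, there is $\nu>0$ such that, for a sufficiently small $\delta>0$, all large $n$, and $\|x'\|\leq\delta n$,
\begin{equation}\label{eq:triangle}
|g(x)|\leq e^{-(\gamma_0+4\nu)n}~,\qquad|g(u)g(x-u)|\geq e^{-(\gamma_0+\nu)n}\quad(u\in S)~,
\end{equation}
where $S=\{u\in\Z^d\mid\|u-\frac n2(1,\xi_*)\|\leq\delta n\}$. In the second inequality we used the continuity of $\Psi$ and, for the factor $g(x-u)$, the evenness of $g$.

By (\ref{eq:lip}), we can choose $K$ so that the ball $B=\{\|u\|\leq Kn\}$ contains $S$, and replacing $V$ by $a$ outside $B$ changes $G(0,x)$ by at most $e^{-(\gamma_0+4\nu)n}$.

Call a site with $V=b$ an impurity. If $B$ contains no impurities, then $\rho_z(x)\geq(\gamma_0+3\nu)n$. This event has probability $(1-p)^{\#B}\geq e^{-Cpn^d}$.

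The Green function with a single impurity at $u$ is
\[ g(x)-T\,g(u)g(x-u)~,\qquad T=\big((b-a)^{-1}+g(0)\big)^{-1}~; \]
$T$ is finite and non-zero because $\Im g(0)\neq0$. Hence, if $B$ contains exactly one impurity and it lies in $S$, then $\rho_z(x)\leq(\gamma_0+2\nu)n$. This event has probability $\#S\,p(1-p)^{\#B-1}\geq cpn^de^{-Cpn^d}$.

On one of these two events $\rho_z(x)$ is at least $\nu n/2$ away from its mean, which gives (\ref{eq:quad}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dilute}(b)]
By (\ref{eq:mono}), $\Re\phi$ is now minimal at a single point, $k_0=0$ or $k_0=(\pi,\dots,\pi)$. There $\nabla\phi=0$, and $\phi''$ is a non-zero scalar matrix. Lemma~\ref{l:saddle}(ii) gives
\begin{equation}\label{eq:axis}
|g(ne_1)|\geq cn^{-D/2}e^{-\gamma_0n}
\end{equation}
for large $n$. Moreover, for every $\delta'>0$ there are $C,\nu>0$ such that
\begin{equation}\label{eq:offaxis}
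|g(m,y)|\leq Ce^{-\gamma_0|m|-\nu\|y\|}\quad\text{whenever }\|y\|\geq\delta'|m|~.
\end{equation}
Indeed, for $\|y\|\geq2\gamma_0|m|/\alpha$ this follows from (\ref{eq:ct}). The remaining directions form a compact set on which $Z(\xi)=\varnothing$, so Lemma~\ref{l:saddle}(i) applies.

Choose $K\geq1$ so that the impurities outside $B=\{\|u\|\leq Kn\}$ change $G(0,ne_1)$ by at most $e^{-2\gamma_0n}$, and discard them. Let $Y$ be the set of impurities in $B$, and fix $\delta\in(0,1)$. By a first moment bound, for large $n$ the following holds with probability at least $1-C\delta$: $\#Y\leq1/\delta$, and the projections of the points of $Y$ to $\Z^D$ are at distance at least $\delta n$ from one another and from $0$.

On this event the off-diagonal part of $(g(u-u'))_{u,u'\in Y}$ is exponentially small, so the resolvent identity yields the convergent expansion
\[ G(0,ne_1)-g(ne_1)=\sum_{j\geq1}(-T)^j\sum g(u_1)g(u_2-u_1)\cdots g(ne_1-u_j)~. \]
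The inner sum is over $u_1,\dots,u_j\in Y$ with $u_i\neq u_{i+1}$. Every factor satisfies (\ref{eq:offaxis}) with $\delta'=\delta/(2K)$, and the first coordinates of the steps add up to $n$. The sum is therefore at most
\[ e^{-\gamma_0n}\sum_{j\geq1}(|T|/\delta)^j\,(Ce^{-\nu\delta n})^{j+1} \]
in absolute value, which is $o(|g(ne_1)|)$ by (\ref{eq:axis}). Finally, let $\delta\to0$.
\end{proof}

\begin{rmk}\label{r:indep}
The proof of (a) uses only that the entries in $B$ are independent, with impurity probabilities comparable to $p$. Take $a,b>0$ and $z$ as in (a), and independent entries with $\PP\{V(u)=b\}=(2+\|u\|)^{-d}$. Centring the argument at $x_n=\lceil2Kn\rceil e_2$, we obtain
\[ \Var\log|G_z(x_n,x_n+ne_1)|\geq cn^2 \]
for all large $n$, so this single potential violates (\ref{eq:qn}). It satisfies (\ref{eq:gauss}), since the proof in \cite{S} does not use that the entries are identically distributed.
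\end{rmk}

\section{Proof of Theorem~\ref{thm:zero}}

A zero of a complex-valued function of real variables will be called \emph{regular} if two of the partial derivatives there are linearly independent over $\R$. Regular zeros persist under $C^1$-small perturbations. We apply this notion to $G(0,x)$ as a function of the potential; its partial derivatives are $-G(0,u)G(u,x)$.

\begin{prop}\label{p:zero}
Let $d\geq2$, $z\in\C\setminus\R$, and let $I\subset\R$ be a non-empty bounded open interval. For all sufficiently large $n$, the function $V\mapsto G(0,ne_1)$ has a regular zero $W_n\in I^{\Z^d}$.
\end{prop}

We deduce the theorem first, and construct $W_n$ afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Choose disjoint open intervals $I_0,I_1\subset(\epsilon,M)$ and an open interval $I$ with $\overline I\subset I_0$. For $n\geq n_0$, take $W_n$ from Proposition~\ref{p:zero}, and let $u_n,u_n'$ be two sites at which the partial derivatives are independent. For potentials with values in $[\epsilon,M]$, set
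\[ \dist_n(V,V')=\sum_{y\neq u_n,u_n'}e^{-\alpha\|y\|}|V(y)-V'(y)|~. \]
By (\ref{eq:lip}) and the implicit function theorem with a parameter, there is a map $h_n$ from a $\dist_n$-ball $\mathcal N_n$ about $W_n$ to $I^2$ such that
\begin{equation}\label{eq:h}
h_n(W_n)=(W_n(u_n),W_n(u_n'))~,\quad|h_n(V)-h_n(V')|\leq C_n\dist_n(V,V')~,
\end{equation}
and $G(0,ne_1)=0$ whenever $V\in\mathcal N_n$ and $(V(u_n),V(u_n'))=h_n(V)$.

\vspace{2mm}\noindent
(a) The event $\omega\in\mathcal N_n$ has positive probability. Neither this event nor $h_n(\omega)$ depends on the pair $(\omega(u_n),\omega(u_n'))$. Given the other entries, the pair falls within $ce^{-t}$ of $h_n(\omega)$ with probability at least $c'e^{-2t}$. If $c$ is small, (\ref{eq:lip}) then gives $|G(0,ne_1)|\leq e^{-t}$.

\vspace{2mm}\noindent
(b) We correct $\omega$ wherever it is very close to a translate of some $W_n$. Let $\beta=\alpha/4$ and $Q_n=\{|y|_\infty\leq R_n\}$. Using (\ref{eq:h}), choose strictly increasing integers $R_n$ so large, and then $\delta_n>0$ so small, that:
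\begin{enumerate}
\item[1.] $u_n,u_n'\in Q_n$, and the closed $\delta_n$-neighbourhood of $I$ lies in $I_0$;
\item[2.] if $|V-W_n|\leq\delta_n$ on $Q_n\setminus\{u_n,u_n'\}$, then $V\in\mathcal N_n$ and
\[ |h_n(V)-h_n(W_n)|+\delta_n\leq\delta e^{-\beta(2R_n+1)}~; \]
\item[3.] $C_n\sum_{y\notin Q_n}e^{-(\alpha-2\beta)\|y\|}\leq1/2$.
\end{enumerate}
Say that $(n,v)$ is \emph{marked} if $|\omega(v+y)-W_n(y)|\leq\delta_n$ for $y\in Q_n$, and $\omega(v+y)\in I_1$ for $|y|_\infty=R_n+1$. In that case $v+Q_n$ is a connected component of $\{y\mid\omega(y)\in I_0\}$. Hence distinct marked pairs have disjoint cubes. Call the sites $v+u_n$, $v+u_n'$ of the marked pairs \emph{free}.

Consider the potentials with values in $[\epsilon,M]$ which agree with $\omega$ except at the free sites. Map such a potential $V$ to a new one by writing $h_n(V(v+\cdot))$ at the two free sites of every marked pair $(n,v)$. This map is well defined by 2., and is a contraction in the supremum norm by 3. Let $V^\omega$ be its fixed point.

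The map $\omega\mapsto V^\omega$ is measurable (as a limit of iterates) and commutes with translations. By 2., at a free site $y$ of a marked pair $(n,v)$,
\begin{equation}\label{eq:size}
|V^\omega(y)-\omega(y)|\leq\delta e^{-\beta(2R_n+1)}~.
\end{equation}
The pair $(n,0)$ is marked with positive probability, and then $G(0,ne_1)=0$.

It remains to verify (\ref{eq:local}). Let $\omega=\omega'$ on $[-R,R]^d$, and set
\[ \Delta(y)=e^{\beta(R-|y|_\infty)_+}|V^\omega(y)-V^{\omega'}(y)|~,\qquad N=\sup_y\Delta(y)<\infty~. \]
If $|y|_\infty>R$, then $\Delta(y)\leq M$.

Next, suppose $y$ is a free site, for $\omega$ or $\omega'$, of a pair $(n,v)$ with $|v|_\infty+R_n+1\leq R$. This pair is marked for both configurations, and the two potentials agree at the non-free sites of $v+Q_n$. For $y'\notin Q_n$, the exponential weights at $y$ and at $v+y'$ differ by a factor of at most $e^{2\beta\|y'\|}$. Thus (\ref{eq:h}) and 3.\ give $\Delta(y)\leq N/2$.

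For any other $y$ we have $\omega(y)=\omega'(y)$, and in each of the two configurations $y$ is either not free or belongs to a pair with $R-|y|_\infty\leq2R_n+1$. Then $\Delta(y)\leq2\delta$ by (\ref{eq:size}).

Altogether $N\leq\max(M,2\delta)$, and $y=0$ gives (\ref{eq:local}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:zero}]
Choose $a\in I$ so that $E=d(1+a-\Re z)$ is not an integer. We keep the notation of Section~\ref{s:dilute}, and put $x=ne_1$.

\vspace{2mm}\noindent
\emph{Case 1: $|E|<D$.} Here two weak impurities suffice. Let $u_1$ be a lattice point nearest to $\frac n2(1,\xi_*)$, let $u_2=u_1+e_2$, and let $V=a+s_1\one_{u_1}+s_2\one_{u_2}$. By the resolvent identity,
\[ G(0,x)=g(x)-\sum_{j,l=1}^2g(u_j)\,T_{jl}(s)\,g(x-u_l)~, \]
where the matrix $T(s)=\operatorname{diag}(s_1,s_2)+O(|s|^2)$ is analytic near $0$ and independent of $n$. By Lemmata~\ref{l:saddle} and \ref{l:modes},
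\[ \frac{g(u_2)}{g(u_1)}\to e^{i\theta}~,\qquad\frac{g(x-u_2)}{g(x-u_1)}\to e^{i\theta}~,\qquad\frac{g(x)}{g(u_1)g(x-u_1)}\to0~. \]
Hence $G(0,x)/(g(u_1)g(x-u_1))$ converges in $C^1$ near $s=0$ to a function of the form $-s_1-e^{2i\theta}s_2+O(|s|^2)$. Since $0<|\cos\theta|<1$, the limit has a regular zero at the origin. So $G(0,x)$ has a regular zero with $s=o(1)$.

\vspace{2mm}\noindent
\emph{Case 2: $|E|>D$.} We make the waves guided by two parallel channels cancel. The substitution $(V,z)\mapsto(-2-V,-\bar z)$ changes $G(0,x)$ to $\pm\overline{G(0,x)}$ and $E$ to $-E$, so we may assume $E>D$.

For a small $\kappa>0$, set
\[ \Lambda=(d-2)\cosh3\kappa~,\quad\Gamma(\sigma)=\gamma(\Lambda+\cosh\sigma)~,\quad\ell=\frac{\Re\big(\Gamma(\kappa)-\Gamma(2\kappa)\big)}{4\kappa}~. \]
If $\kappa$ is small enough, then $\Lambda+\cosh3\kappa<E$, and $\ell>0$ by (\ref{eq:mono}). As $\kappa\to0$,
\[ \frac{\Gamma'(\kappa)}\kappa\to\gamma'(D)~,\qquad\frac{\Gamma'(2\kappa)+2\ell}\kappa\to2\gamma'(D)-\frac34\Re\gamma'(D)~. \]
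The number $\gamma'(D)^{-2}=(E-D+i\eta)^2-1$ is not real. Thus $\gamma'(D)$ is neither real nor imaginary, and the two limits are independent over $\R$. Fix $\kappa$ so small that, in addition, $[a-\sinh3\kappa,a]\subset I$ and
\[ L(s)=\Gamma'(\kappa)s_1-(\Gamma'(2\kappa)+2\ell)s_2 \]
is an isomorphism from $\R^2$ onto $\C$.

Let $r=\lfloor\ell n\rfloor$, $\kappa_1=\kappa+s_1/n$, and $\kappa_2=2\kappa+s_2/n$, with $s$ in a bounded set. Consider
\[ V(y)=a-\frac1d\Big[\sinh\kappa_1\,\one_{y_2=0}+\sinh\kappa_2\,\one_{y_2=r}+\sinh3\kappa\sum_{j=3}^d\one_{y_j=0}\Big]~, \]
which has values in $I$ for large $n$. It does not depend on $y_1$. Therefore, as in (\ref{eq:fourier}),
\begin{equation}\label{eq:layer}
G(0,x)=d\,f_n(J_2+\dots+J_d)(0,0)~,\qquad f_n(\lambda)=\frac{e^{-n\gamma(\lambda)}}{\sinh\gamma(\lambda)}~.
\end{equation}
Here $J_j$ acts on the $j$-th coordinate. It is half the adjacency operator of $\Z$ plus the terms in the brackets which involve $y_j$.

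For $j\geq3$, the only spectrum of $J_j$ outside $[-1,1]$ is the eigenvalue $\cosh3\kappa$, with eigenfunction $e^{-3\kappa|y|}$. The operator $J_2$ is a positive rank two perturbation, so it has at most two eigenvalues outside $[-1,1]$. The function $c_1e^{-\sigma|y|}+c_2e^{-\sigma|y-r|}$ is an eigenfunction of $J_2$ with eigenvalue $\cosh\sigma$ when
\[\begin{split}
(\sinh\sigma-\sinh\kappa_1)\,c_1&=e^{-\sigma r}\sinh\kappa_1\,c_2~,\\
(\sinh\sigma-\sinh\kappa_2)\,c_2&=e^{-\sigma r}\sinh\kappa_2\,c_1~.
\end{split}\]
The determinant of this system has simple roots $\sigma_j=\kappa_j+O(e^{-cn})$, $j=1,2$. Solving for $c_1,c_2$, we find that the squares of the normalised eigenfunctions at $0$ are
\[ \tanh\kappa_1\qquad\text{and}\qquad\tanh\kappa_2\Big(\frac{\sinh\kappa_2}{\sinh\kappa_2-\sinh\kappa_1}\Big)^2e^{-2\kappa_2r}~, \]
up to factors $1+O(e^{-cn})$. By the implicit function theorem, these error bounds also hold for the first derivatives in $s$.

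It follows that $J_2+\dots+J_d$ has the two simple eigenvalues $\Lambda+\cosh\sigma_j$, and that the rest of its spectrum lies in $[-D,\Lambda+1]$. Write the contribution of the rest to (\ref{eq:layer}) as a Cauchy integral of the resolvent over a fixed contour close to this interval. By (\ref{eq:mono}), this contribution and its first derivatives are $O(e^{-n\Re\Gamma(\kappa)-cn})$.

Now divide (\ref{eq:layer}) by the contribution of the first eigenvalue. The quotient is
\[ 1+b_ne^{L(s)}+o(1)~,\qquad b_n=C_\kappa\,e^{n\Gamma(\kappa)-n\Gamma(2\kappa)-4\kappa r}~,\quad C_\kappa\neq0~, \]
with the error tending to zero in $C^1$ on bounded sets. By the choice of $\ell$, $|b_n|$ is bounded away from $0$ and $\infty$. Every subsequential limit of the quotient therefore has a regular zero. Hence so does $G(0,x)$, as a function of $s$, for all large $n$.

Finally, the derivatives in $s_1,s_2$ are absolutely convergent real linear combinations of the derivatives in the variables $V(u)$. Two of the latter must thus be independent over $\R$.
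\end{proof}

\begin{rmk}\label{r:real}
For $V=V^\omega$ we have $\Var\rho_0(x)\leq C(\|x\|+1)$. Indeed, by \cite[Lemmata~2.2, 2.8 and Proposition~2.3]{S}, $\rho_0(x)$ is a concave function of $V\in[\epsilon,M]^{\Z^d}$ whose gradient $q\geq0$ satisfies $\sum_uq(u)^2\leq C(\|x\|+1)$. By (\ref{eq:local}), resampling $\omega(y)$ increases $\rho_0(x)$ by at most $C\sum_uq(u)e^{-\beta|u-y|_\infty}$. The Efron--Stein inequality and Young's inequality give the claim.
\end{rmk}

\section{Proof of Theorem~\ref{thm:tail}}

We produce the cancellation in a bounded neighbourhood of $x$, whatever the incoming wave. Let $B=\{y\mid\|y-x\|\leq R\}$ and $\partial B=\{y\mid\|y-x\|=R\}$, where $R$ is an integer and $\|x\|>R$. The Schur complement formula reads
\begin{equation}\label{eq:schur}
G(x,0)=F_{f,\Sigma}(V|_B)~,\qquad F_{f,\Sigma}=\big[(H_B-z-\Sigma)^{-1}f\big](x)~.
\end{equation}
Here $H_B$ is the restriction of $H$ to $B$. The vector $f$ and the matrix $\Sigma$ are supported on $\partial B$ and depend only on the potential outside $B$. Moreover, $\Im\Sigma\leq0$, and the operator norm of $\Sigma$ is at most $|\Im z|^{-1}$.

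Let $\mathcal K$ be the compact set of all pairs $(f,\Sigma)$ supported on $\partial B$, with $|f|=1$ and $\Sigma$ obeying these two bounds. Up to translation, it does not depend on $x$. Since $\Im(H_B-z-\Sigma)\geq|\Im z|$, all principal submatrices of $H_B-z-\Sigma$ are invertible, and $F_{f,\Sigma}(V)$ is Lipschitz on $\mathcal K\times\R^B$.

\begin{lemma}\label{l:ring}
For a suitable $R=R(d,z,\epsilon)$ and every $(f,\Sigma)\in\mathcal K$, the function $F_{f,\Sigma}$ has a regular zero in $(\epsilon,\infty)^B$.
\end{lemma}

\begin{proof}
The determinant of $H-z$ restricted to an induced path of $j$ sites with constant potential $v$ is
\[ P_j(v)=\prod_{l=1}^j\Big(1+v-z-\frac1d\cos\frac{\pi l}{j+1}\Big)~. \]
On $[\epsilon,\epsilon+1]$ we have $\frac{d}{dv}\arg P_j\leq-cj$. Hence we can fix $j\geq2$ and $v_1,v_2\in(\epsilon,\epsilon+1)$ for which $P_j(v_2)/P_j(v_1)$ is real and negative. The function
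\begin{equation}\label{eq:arms}
(s,v)\mapsto sP_j(v)+P_j(v_2)
\end{equation}
then has a regular zero with $s>0$ and $v=v_1$.

Consider the boundary of the rectangle with opposite corners $x$ and $\tilde x=x+2e_1+je_2$. This ring is an induced cycle, made of $x$, $\tilde x$, and two arms of $j+1$ sites. On the first arm, put the potential $sU$ at one end site and $v$ elsewhere. On the second, put $U$ at one end site and $v_2$ elsewhere. Let $\mathcal D_1,\mathcal D_2$ be the determinants of $H-z$ restricted to the arms. As $U\to\infty$, $(\mathcal D_1+\mathcal D_2)/U$ tends to (\ref{eq:arms}) locally in $C^1$. Fix $U$ so large that $\mathcal D_1+\mathcal D_2$ has a regular zero at which all these values exceed $\epsilon$.

If $R$ is large, each $u\in\partial B$ can be joined to $\tilde x+e_1$ by a path whose intermediate sites lie in $B\setminus\partial B$ and at distance at least $2$ from the ring. Take a shortest such path, and let $S_u$ be its union with the ring. The graph induced on $S_u$ is a ring with one tail, attached at $\tilde x$, and $S_u\cap\partial B=\{u\}$.

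Given $(f,\Sigma)$, choose $u$ with $f(u)\neq0$. Put $V=\epsilon+1$ at the sites of $S_u$ outside the arms, and $V=N$ on $B\setminus S_u$. As $N\to\infty$,
\[ F_{f,\Sigma}\longrightarrow f(u)\,\big(H_{S_u}-z-\Sigma(u,u)\one_u\big)^{-1}(x,u)~, \]
locally in $C^1$ as a function of the potential on the arms. There are exactly two self-avoiding paths from $u$ to $x$ in $S_u$. They have equal length, and each omits precisely one arm. By Cramer's rule, the limit is $\mathcal D_1+\mathcal D_2$ times a non-vanishing smooth factor. Thus $F_{f,\Sigma}$ has a regular zero when $N$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Near a regular zero, the equation $F_{f,\Sigma}=0$ can be solved for two of the entries of $V$, with the other entries and $(f,\Sigma)$ as parameters. Cover $\mathcal K$ by finitely many of the resulting neighbourhoods, and choose $M_0$ larger than all values of the potential involved. For $M\geq M_0$, the argument for Theorem~\ref{thm:zero}(a) gives
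\begin{equation}\label{eq:small}
\PP\{|F_{f,\Sigma}|\leq r\}\geq cr^2~,\qquad0<r\leq1~,\quad(f,\Sigma)\in\mathcal K~.
\end{equation}
Each $F_{f,\Sigma}$ is a non-zero rational function, so it vanishes with probability zero. By compactness, there is $r_0\in(0,1]$ such that $\PP\{|F_{f,\Sigma}|<r_0\}\leq1/4$ on $\mathcal K$.

Return to the random pair $(f,\Sigma)$ of (\ref{eq:schur}). As $F_{f,\Sigma}$ is linear in $f$, we have $|G(x,0)|\geq r_0|f|$ with probability at least $3/4$. Also, $|G(x,0)|\leq e^{-\mu_z(x)}$ with probability at least $1/2$. Hence
\[ \PP\big\{r_0|f|\leq e^{-\mu_z(x)}\big\}\geq1/4~. \]
This event depends only on the potential outside $B$. Condition on that potential, and apply (\ref{eq:small}) to $(f/|f|,\Sigma)$ with $r=r_0e^{-t}$ (if $f=0$, then $G(x,0)=0$). We obtain
\[ \PP\big\{|G(x,0)|\leq e^{-\mu_z(x)-t}\big\}\geq\frac{cr_0^2}4\,e^{-2t}~. \qedhere\]
\end{proof}

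\section{A remark}

The assumption $d\geq2$ is necessary. For $d=1$ and $n>0$, the Green function factorises, and $G(0,u)G(u,n)/G(0,n)$ equals
\[ \frac{G(0,u)^2}{G(0,0)}\quad(u<0)~,\qquad G(u,u)\quad(0\leq u\leq n)~,\qquad\frac{G(n,u)^2}{G(n,n)}\quad(u>n)~. \]
By (\ref{eq:ct}) and the bound $|G(u,u)|\geq c(z,M)$, the derivatives of $\rho_z(n)$ are bounded on $[0,n]$ and decay exponentially outside it. The bounded differences inequality then gives (\ref{eq:gauss}) for $\rho_z$, for all independent potentials with $|V|\leq M$, with $C=C(z,M)$.

For $d\geq2$, our examples are compatible with (\ref{eq:qn}), and with the prediction of \cite{SOP}, for each fixed i.i.d.\ distribution. They do constrain the constants. In the setting of Theorem~\ref{thm:dilute}(a), take $n=\lceil p^{-1/d}\rceil$. Then any bound $\Var\rho_z(x)\leq C(p)\|x\|^{2\chi}$ with $\chi<1$, valid for all $x\neq0$, must have
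\[ C(p)\geq c\,p^{-2(1-\chi)/d} \]
for small $p$. The constant thus diverges as the disorder is removed, whereas the constant in (\ref{eq:gauss}) stays bounded.

\end{document}
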